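# One line and n points in special position

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl showed that Random-Edge takes $O(\log^2 n)$ expected steps on simple $d$-polytopes with $n=d+2$ facets, and that a related "slow" process takes linear time. We determine the dimension at which these bounds break down without general position. Both survive for $d+2$ facets. For $d+3$ facets, we construct non-simple polytopes on which the directed random walk takes $\Omega(n^{1/5})$ expected steps. For $d+r$ facets, $r\ge3$ fixed, the worst-case exponent is linear in $r$. We also consider the simplex method with a random entering variable and random tie-breaking in the ratio test. On degenerate linear programs with a fixed number $r\ge3$ of equations, it can need $n^{r-1-H_{r-1}-o(1)}$ expected pivots, where $H_k$ is the $k$th harmonic number. Its slow version can be superlinear already for $r=3$.

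**Keywords:** Simplex algorithm, Random-Edge, degeneracy, stalling, corank, lower bounds.

## 1 Introduction

Let $S$ be a set of $n$ points in $\mathbf R^r$, and let $\ell$ be the last coordinate axis, which we call vertical. Write $p=(u_p,c_p)$, where $c_p$ is the *height* of $p$. Finding the lowest point of $\ell\cap\operatorname{conv}S$ is a linear program with $r$ equations:

$$\text{minimize }\sum_p c_px_p\quad\text{subject to}\quad\sum_p x_pu_p=0,\quad\sum_p x_p=1,\quad x\ge0.\tag{1}$$

The *corank* of a polytope is its number of facets minus its dimension. Every polytope of corank $r$ takes the form (1) when written in suitably scaled slack variables.

Heights will always be generic: no non-vertical hyperplane contains $r+1$ points, and distinct vertices of (1) have distinct values. But we allow $\ell$ to meet the convex hull of fewer than $r$ points, so the polytope need not be simple.

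An *$\ell$-simplex* is a feasible basis of (1), that is, a set $\sigma$ of $r$ points that span a non-vertical hyperplane and whose convex hull meets $\ell$. The points below this hyperplane form the set $\operatorname{below}(\sigma)$. For such a point $p$, write $(u_p,1)=\sum_{p'\in\sigma}a_{p'}(u_{p'},1)$. The *exits* for $p$ are the points $p'\in\sigma$ that minimize $x_{p'}/a_{p'}$ subject to $a_{p'}>0$, where $x$ is the basic solution. Figure 1 defines the *fast process*. The *slow process* instead draws $p$ from all of $S$, and does nothing in an iteration with $p\notin\operatorname{below}(\sigma)$.

```
while below(σ) ≠ ∅ do
    draw p uniformly from below(σ);
    draw p' uniformly from the exits for p;
    replace p' by p in σ;
```
*Figure 1: The fast process with random tie-breaking.*

Choosing the exit at random is a classical remedy for cycling [4], and it ensures termination with probability one.

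A third process is the *walk*, which moves from a vertex of the polytope to a uniformly random better neighbor. In general position exits are unique, and the walk coincides with the fast process. In special position they are the two natural readings of Random-Edge.

Gärtner et al. [6] studied the plane in general position. They proved tight bounds of order $\log^2n$ for the fast process and of order $n$ for the slow one. Milatz [8] extended the first bound to unique sink orientations. In higher dimension, Tschirschnitz [11] obtained $\Omega(\log^3n)$ for $r=3$, and Milatz [9] obtained $\Omega(\log^rn)$ for every fixed $r$. These are the best lower bounds for fixed $r$ that we have found in the literature. The subexponential lower bound of [5] requires growing corank.

We show that in special position both bounds of [6] remain true in the plane (Theorem 1), and that both fail in dimension three.

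- The walk can take $\Omega(n^{1/5})$ expected steps in corank 3 (Theorem 2). For every fixed $s$, it can take $\Omega(n^s)$ in corank at most $10s+9$ (Theorem 3).
- The fast process can take $\Omega(\sqrt n)$ expected pivots for $r=3$, and $n^{r-1-H_{r-1}-o(1)}$ for every fixed $r\ge3$ (Theorem 4). For comparison, there are fewer than $n^r$ bases altogether.
- The slow process can take $\Omega(n^{5/4})$ expected iterations for $r=3$ (Theorem 5).

The lower bounds refer to suitable starting positions, and all of them use degeneracy. They say nothing about simple polytopes or lexicographic tie-breaking, and we do not claim that the exponents are optimal. Hidden constants may depend on $r$.

Several ingredients have precedents. Duplicating variables to bias a randomized rule is a familiar device, cf. [5]. Claim 4 uses deformed products [1] and a many-toothed version of the sawtooth representation of the parabola, cf. [12]. Section 4 uses the dual picture of cycling due to Beale [3] and developed in [2]. Morris [10] showed, for linear complementarity problems, that cycles can trap a randomized pivot rule. For background on stalling see [7].

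## 2 Upper Bounds

Let $r=2$. Call the points on $\ell$ *apices*, and let $S'$ consist of the other points. A slight perturbation puts $S'$ in general position without affecting any pivot. We use two results of [6, Section 2] about such a set.

(a) The line $\ell$ can be cut into $O(\log n)$ intervals with the following property. Started at any $\ell$-simplex that meets $\ell$ in one of them, the fast process leaves that interval, or stops, within $O(\log n)$ expected pivots.

(b) The slow process stops within $O(n)$ expected iterations.

**The Walk and the Fast Process.** Every apex is a vertex of (1) adjacent to all other vertices. So in both processes an apex can be chosen exactly if it is lower than the current point of $\ell$, and all such apices are equally likely. By induction on their number, an apex is chosen at most $H_n$ times in expectation.

A *stretch* is a maximal sequence of consecutive steps that start from $\ell$-simplices of $S'$ in a common interval. It is a piece of the fast process on $S'$, possibly cut short by an apex. By (a), its expected length given the past is $O(\log n)$. Heights never increase, so the expected number of stretches is $O(\log n)+H_n$.

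The remaining steps start at an apex $o$. The walk leaves $o$ at once. The fast process is at some simplex $\{o,p\}$. An entering point on the side of $p$ replaces $p$, and any other entering point replaces $o$. Steps of the first kind move to a uniformly random lower point in the angular order around $o$, so their expected number is at most $H_n$. The total is $O(\log^2n)$ for both processes.

**The Slow Process.** Within $n$ expected iterations the lowest apex is drawn, and no apex enters afterwards. Suppose we are then at $\{o,p\}$. Within $n$ further expected iterations we draw the angularly lowest point on the side of $p$. If $o$ is still present and the process has not stopped, the next pivot removes $o$. That pivot takes at most $n$ expected iterations, and then (b) applies.

**Theorem 1** *Let $r=2$, with generic heights and any number of points on $\ell$. The walk and the fast process take $O(\log^2n)$ expected steps, and the slow process takes $O(n)$.*

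## 3 Lower Bounds for the Walk

**Weights.** Let $Q=\{x\ge0: Ax=b\}$, $b\neq0$, be a polytope. Let $F$ be a quotient of affine functions whose denominator is positive on $Q$. We minimize $F$, and break ties by a slight perturbation.

Give every variable a positive integer *weight*. The weight of an edge from $v$ to $v'$ is the product of the weights of the variables that are zero at $v$ and positive at $v'$. The *weighted walk* chooses among the improving edges with probabilities proportional to their weights. The following claim is proved in the appendix.

**Claim 1.** *Write the weight of $x_j$ as a product of $t_j\ge1$ positive integers. There is a program (1) whose walk takes at least as many expected steps as the weighted walk on $Q$. Its number of variables is the sum of all the factors, and it has at most $\sum_j(t_j-1)$ more equations than $Q$.*

We use two elementary facts. First, an edge at $v$ improves $F$ exactly if it decreases the affine function

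$$G=\text{numerator}-F(v)\cdot\text{denominator}.$$

Second, let $Q$ be the section of a simple polyhedron by a hyperplane through a vertex $v$. The cone of the polyhedron at $v$ is simplicial. Hence the edge directions of $Q$ at $v$ are the old directions that lie in the hyperplane, together with one positive combination of each pair of old directions on opposite sides of it.

**Corank Three.** Let $\alpha$ and $\beta$ be probability vectors on $\{0,\dots,m\}$, $m\ge2$. Put $\xi(\alpha)=\sum_k k\alpha_k$ and $\eta(\alpha)=\sum_k k^2\alpha_k$, and likewise for $\beta$. We cut this product of two simplices by a single inequality:

$$z=\xi(\beta)-\xi(\alpha)\ge0,\qquad F=\frac{\eta(\alpha)+\eta(\beta)+\frac32\xi(\alpha)}{2\xi(\alpha)+\frac32}.$$

The resulting polytope $Q$ has three equations. For $k\le l$, let $(k,l)$ be the vertex with $\alpha_k=\beta_l=1$. The weights are $1$ for each $\alpha_k$, $w_1=4m^2$ for each $\beta_l$, and any $w_2\ge16m^5$ for $z$. We show that the weighted walk is likely to visit every diagonal vertex $(j,j)$.

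**Claim 2.** *From $(j,j)$, $j\ge1$, the weighted walk moves to $(j-1,j)$ with probability at least $1-\frac1{4m}$.*

*Proof.* Here $F=j$. Moving $\alpha$ from $j$ to $k$ changes $G$ by

$$k^2-j^2+\left(\tfrac32-2j\right)(k-j)=(j-k)\left(j-k-\tfrac32\right),\tag{2}$$

and moving $\beta$ from $j$ to $l$ changes it by $l^2-j^2$.

An edge that makes $z$ positive moves $\alpha$ to some $k<j$, or moves $\beta$ to some $l>j$. It decreases $G$ if $k=j-1$, and increases $G$ in all other cases. The improving edge has weight $w_2$.

An edge that combines two moves of $\beta$ keeps $\alpha$ and $\xi(\beta)$ fixed and increases $\eta(\beta)$, so it is not improving. The remaining edges combine two moves of $\alpha$, or one move of each vector. There are at most $m^2$ of them, each of weight at most $w_1$. Finally, $m^2w_1/w_2\le\frac1{4m}$. ∎

**Claim 3.** *From $(j-1,j)$, the weighted walk reaches $(j-1,j-1)$ with probability at least $1-\frac1{4m}$.*

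*Proof.* On the face $\alpha_{j-1}=1$ we have $\eta(\beta)\ge\xi(\beta)^2\ge(j-1)^2$, and $(j-1,j-1)$ is the unique minimum of $F$. Every other vertex of this face has three positive variables. It therefore has exactly one edge for each zero variable.

The edge for $\beta_{j-1}$ leads to $(j-1,j-1)$ and has weight $w_1$. Only $m$ edges leave the face, each of weight 1. So the walk leaves the face before reaching its minimum with probability at most $m/w_1$. ∎

Thus the weighted walk from $(m,m)$ takes at least $2m$ steps with probability at least $\frac12$. Apply Claim 1 with all $t_j=1$. This gives three equations and $n=(m+1)(1+w_1)+w_2$ variables. Each variable can vanish while all others are positive, so the polytope has $n$ facets and dimension $n-3$. Every large $n$ arises with $m=\Theta(n^{1/5})$.

**Theorem 2** *For every large $n$ there is a non-simple $(n-3)$-polytope with $n$ facets, together with a generic linear objective and a starting vertex, on which the walk takes $\Omega(n^{1/5})$ expected steps.*

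**Folding the Parabola.** For higher corank we replace each simplex by a polytope that has few facets, but whose image under $(\xi,\eta)$ has many vertices on the parabola. Call $\xi$ the *label* of a vertex and $\eta-\xi^2$ its *excess*.

**Claim 4.** *For $s\ge1$ and $L=m^s$ there is a simple polytope $E_s$, given by $2s-1$ equations in at most $s(m+1)$ nonnegative variables, with linear functions $\xi,\eta$ such that:*

1. *all labels lie in $\{\frac12,\frac32,\dots,L-\frac12\}$, and all excesses are nonnegative integers;*
2. *each of these labels belongs to exactly one vertex of excess zero, and such vertices with consecutive labels are adjacent.*

*Proof.* For $s=1$ take a simplex with $m$ vertices. Given $E_s$, add variables $y_0,\dots,y_m\ge0$ with

$$\sum_{i\text{ odd}}y_i=\frac{\xi}{L},\qquad\sum_{i\text{ even}}y_i=1-\frac{\xi}{L},$$

and put $\xi'=L\sum_i iy_i$ and $\eta'=\eta-L\xi+L^2\sum_i i^2y_i$.

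Since $0<\xi<L$, the new polytope is combinatorially the product of $E_s$ and two simplices. A vertex consists of a vertex of $E_s$, an even index $i$ and an odd index $i'$. It satisfies

$$\xi'=Li+(i'-i)\xi,\qquad\eta'-\xi'^2=\eta-\xi^2+\xi(L-\xi)\bigl((i-i')^2-1\bigr).$$

This gives property 1, since $4\xi(L-\xi)$ is an integer and $8$ divides $(i-i')^2-1$.

The new excess is zero exactly if the old one is zero and $\{i,i'\}=\{a,a+1\}$ for some $a$. For fixed $a$, these vertices form a path through the half-integer labels between $aL$ and $(a+1)L$. The vertices with labels $aL\pm\frac12$ lie over the same vertex of $E_s$ and differ only by exchanging $a-1$ for $a+1$. So they are adjacent too. ∎

Now let $\alpha,\beta\in E_s$ and $z_0,z_1,z_2\ge0$. Define $Q$ and $F$ by

$$z_0+z_1+z_2=1,\qquad\xi(\beta)-\xi(\alpha)=z_1+z_2,\qquad F=\frac{\eta(\alpha)+\eta(\beta)+\frac32\xi(\alpha)}{2\xi(\alpha)+2z_2+\frac32}.$$

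This is a hyperplane section of a simple polytope. It has $4s$ equations and $D=O(m)$ variables. Name the vertices of excess zero by their labels, and the corners of the triangle by their positive variables. For $j=\frac32,\dots,L-\frac12$, consider the vertices

$$A_j=(j,j,z_0),\quad B_j=(j-1,j,z_1),\quad C_j=(j-1,j,z_2),\quad A_{j-1}.\tag{3}$$

Give $z_0,z_1,z_2$ the weights $K,K^3,K^2$, in this order, and give all other variables weight 1.

**Claim 5.** *From each of $A_j,B_j,C_j$, the weighted walk moves to the next vertex in (3) with probability at least $1-D^2/K$.*

*Proof.* Each of these vertices has at most $D^2$ edges. It suffices to show that the intended edge is improving, and that it is at least $K$ times as heavy as every other improving edge.

At $A_j$ we have $F=j$. An edge that makes $z_1$ positive lowers the label of $\alpha$ or raises that of $\beta$. The latter increases $G$. If $\alpha$ moves to label $k<j$ and excess $e$, then $G$ changes by $e$ plus the quantity (2). This is negative for $k=j-1$, $e=0$, and positive otherwise. The improving edge ends in $B_j$. Edges that keep $z_1=0$ have weight at most $K^2$.

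At $B_j$, the edge to $C_j$ increases the denominator and keeps the positive numerator, so it is improving. It is the only edge that makes $z_2$ positive. All others have weight at most $K$.

At $C_j$ we have $F=t=j-1+\varepsilon$, where $\varepsilon=1/(2j+\frac32)<\frac12$. The only edge that makes $z_1$ positive leads back to $B_j$. Moving from $z_2$ to $z_0$ changes $G$ by $2t$. This move must be combined with raising $\xi(\alpha)$ by one or lowering $\xi(\beta)$ by one.

If $\alpha$ moves towards a label $k>j-1$, the total change is at least $k+(j-1)+\frac32>0$. If $\beta$ moves towards a label $l<j$ with excess $e$, the total change is

$$2t+\frac{e+l^2-j^2}{j-l}=(j-l-2)+2\varepsilon+\frac e{j-l}.$$

This is negative for $l=j-1$, $e=0$, and positive otherwise. The improving edge ends in $A_{j-1}$ and has weight $K$. All remaining edges have weight 1. ∎

Choose $K=(Cm)^{s+2}\ge6LD^2$, with an integer $C$ that depends only on $s$. With probability at least $\frac12$, the weighted walk from $A_{L-1/2}$ makes all $3(L-1)$ intended steps. Apply Claim 1, writing the three large weights as powers of $Cm$. This gives $O(m)$ variables and at most $4s+6(s+2)-3=10s+9$ equations.

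**Theorem 3** *For every fixed $s\ge1$ there are polytopes with at most $n$ facets and corank at most $10s+9$ on which the walk, for a suitable generic linear objective and starting vertex, takes $\Omega(n^s)$ expected steps.*

The walk never repeats a vertex. So over all polytopes of corank at most $r$, simple or not, the worst-case exponent for $r\ge3$ lies between $\max\{\frac15,\lfloor\frac{r-9}{10}\rfloor\}$ and $r$.

## 4 Lower Bounds for the Fast and the Slow Process

Put $q=r-1\ge2$. We place one point $o$ at the origin, give all other points positive height, and start from an $\ell$-simplex that contains $o$. Its other $q$ points are its *members*. Its hyperplane is the graph of a linear form $y$. The *slack* of a point $p$ is $c_p-y(u_p)$. Members have slack zero, and the points below are those with negative slack.

For a point $p$ below, write $u_p=\sum a_{p'}u_{p'}$, summing over the members. Since $0<c_p<\sum a_{p'}c_{p'}$, some $a_{p'}$ is positive. So the minimum ratio is zero, $o$ never leaves, and the exits are the members with $a_{p'}>0$. Equivalently, *a member is an exit for $p$ exactly if raising its slack, with the slacks of the other members fixed, raises the slack of $p$.*

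**The Construction.** Take vectors $u_0,\dots,u_q$ that span $\mathbf R^q$ and sum to zero, with indices modulo $r$. Let $N$ be a multiple of 4, and let $0<\lambda_1<\dots<\lambda_N\le\lambda:=\frac1{10r}$. *Cluster $k$* consists of the points

$$p_{k,i}=\left(u_k-\lambda_iu_{k-1},\ \frac{1-\lambda_i}r+2\lambda_i\right),\qquad i=1,\dots,N.$$

We call $i$ the *rank* of $p_{k,i}$. There are $n=rN+1$ points in all. In the coordinates $b_k=\frac1r-y(u_k)$ we have

$$\sum_kb_k=1,\qquad\text{slack of }p_{k,i}=b_k+\lambda_i(2-b_{k-1}).$$

If $p_{k,i}$ is a member, then $b_k=\lambda_i(b_{k-1}-2)$, and hence

$$b_{k-1}\ge-3\lambda\ \Rightarrow\ b_k\ge-3\lambda,\qquad b_{k-1}<2\ \Rightarrow\ b_k<0.\tag{4}$$

We will use the geometry only through Claims 6 and 7. They rest on strict inequalities and on the vectors $u_p$, so they stay true when we perturb the heights to make them generic.

A simplex is *regular* if its members lie in distinct clusters. Then exactly one cluster $a$ is missing, and we say that cluster $a+k$ is in *position $k$*, for $1\le k\le q$.

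**Claim 6.** *Let a regular simplex have a member of rank $i_k$ in position $k$, for each $k$. The points below it are those that lie in some position $k$ and have rank less than $i_k$. The exits for such a point are the members in positions $1,\dots,k$.*

*Proof.* Let $a=0$. By (4), $b_0\ge2$ would make $\sum b_k>1$. So $b_0<2$. Then $b_1,\dots,b_q<0$, and hence $b_0>1$. Thus cluster 0 has positive slack. For $k\ge1$, the slack of $p_{k,i}$ exceeds that of $p_{k,i_k}$ by

$$(\lambda_{i_k}-\lambda_i)(b_{k-1}-2).\tag{5}$$

This has the sign of $i-i_k$, which proves the first statement.

Raise the slack of the member in position $j$ at unit rate. The derivatives satisfy $b'_k=\lambda_{i_k}b'_{k-1}$ for $k\ne0,j$, as well as $b'_j=1+\lambda_{i_j}b'_{j-1}$ and $\sum b'_k=0$. This forces $b'_0,\dots,b'_{j-1}<0$ and $b'_j,\dots,b'_q>0$.

Let $i<i_k$. By (5), the slack of $p_{k,i}$ rises if $j<k$ and falls if $j>k$. For $j=k$ its derivative is $b'_k-\lambda_ib'_{k-1}>0$. ∎

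**Claim 7.** *An irregular simplex has at most two members in each cluster. One missing cluster, called free, lies entirely below it, and the other missing clusters lie above it. If a cluster has two members, the one of higher rank is an exit for every point of the free cluster. If a pivot makes the simplex regular, the entering point ends up in a position at least 2.*

*Proof.* Cut the cycle of indices into arcs, each starting at a missing cluster. An arc of $h$ indices has at least $h-1$ members. It has at most $h$, because their vectors $u_p$ are independent and lie in the span of $h$ vectors. There are $r-1$ members in total. So exactly one arc has $h-1$ members. Call it free, and let $a$ be its first index. Every other arc contains exactly one doubled cluster, and there is at least one such arc.

A doubled cluster $k$ forces $b_{k-1}=2$ and $b_k=0$. Within its arc, the coordinates before $k$ are then at least 2, and the others lie in $[-3\lambda,0]$. So this arc has sum at least $2-3\lambda r=1.7$, and the free arc has sum at most $-0.7$. By (4), $b_a<-3\lambda$, and every arc ends in a coordinate that is at most zero.

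Since $b_{a-1}\ge-3\lambda$, the slacks in cluster $a$ are at most $b_a+3\lambda<0$. The slacks in the other missing clusters are at least 2.

Now raise the slack of the higher-ranked member of a doubled cluster $k$. Subtracting the equations of the two members gives $b'_{k-1}<0$. Hence $b'$ is negative on this arc, zero on the other arcs with a doubled cluster, and therefore positive on the free arc. So $b'_a-\lambda_ib'_{a-1}>0$, as required.

Finally, a pivot can make the simplex regular only if just two clusters $a,a'$ are missing and a point of $a$ enters. The arc of $a'$ has at least two indices, so $a\ne a'+1$. ∎

**Runs and Rounds.** A *run* is a maximal sequence of consecutive pivots that start from regular simplices. By Claim 6, a pivot in position $k$ *fails*, meaning that it produces an irregular simplex, with probability

$$\gamma_k=1-\frac1k.$$

A run ends with a failure, or else it ends the process with all ranks equal to 1.

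A *round* consists of one pivot from an irregular simplex, followed by the ensuing run if the result is regular. By Claim 7, any given point is the first to enter in a round with probability at most $1/N$.

During a run the set of points below only shrinks. We may therefore generate the run as follows. Give these points independent uniform *arrival times* in $[0,1]$, go through them in order, and pivot with those that are still below.

Let the initial ranks be $i_1,\dots,i_q$, and let $l_k$ count the points of position $k$ that have arrived by time $v$. Condition on the set of points that have arrived. The $j$th arrival of a cluster has the least rank so far with probability $1/j$, and these events are independent. So the conditional probability of no failure up to time $v$ is

$$\prod_{k}\prod_{j=1}^{l_k}\left(1-\frac{\gamma_k}j\right)\le\prod_k(l_k+1)^{-\gamma_k}.\tag{6}$$

The $l_k$ are independent binomial variables with parameters $i_k-1$ and $v$. For every integer $h\ge1$,

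$$\mathrm E\,(l_k+1)^{-h}\le\mathrm E\,\frac{h!}{(l_k+1)\cdots(l_k+h)}\le\frac{h!}{(i_kv)^h}.\tag{7}$$

**Warm-up.** Suppose the first pivot of a round has rank $i$ and starts a run. Its position is at least 2. By (6) with $v=1$, the run ends the process with probability at most $i^{-1/2}$. So a round is the last one with probability at most $\frac1N\sum_{i\le N} i^{-1/2}\le2/\sqrt N$. From any irregular start, the expected number of rounds is at least $\sqrt N/2$.

To do better we must charge all positions, aiming at the exponent

$$\Gamma=\gamma_1+\dots+\gamma_q=q-H_q.$$

The difficulty is that members of low rank can survive a failure and then occupy different positions. We use a potential that allows for every assignment of positions.

**A Potential.** Fix $M$ with $1\le M\le N/4$. For real $x_1,\dots,x_q\ge1$, let

$$\Phi(x)=\max_\pi\prod_k\min(x_k,M)^{-\gamma_{\pi(k)}},$$

where $\pi$ ranges over all permutations. The potential of a simplex is $\Phi$ of its ranks. It is at most 1, with equality when the process stops. It can increase only when a point of rank less than $M$ enters.

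We need two properties. Put $\gamma=\gamma_q$. Lowering an argument from $x$ to $l$ multiplies $\Phi$ by at most $(x/l)^\gamma$. So if all members have rank at most $Y$, then for any choice of exits,

$$\sum_{p\text{ below, of rank}\le Y}\Phi(\text{after }p\text{ enters})\le r\,\Phi\sum_{l\le Y}(Y/l)^\gamma\le rqY\,\Phi.\tag{8}$$

Next, the maximum in $\Phi$ pairs the smallest exponents with the largest arguments. Thus

$$\ln\Phi(x)=-\int_1^M\bigl(\gamma_1+\dots+\gamma_{\nu(w)}\bigr)\frac{dw}w,\qquad\nu(w)=|\{k:x_k>w\}|.$$

Let $\bar x_k=\min(x_k,T)$ for some $T\ge1$. Passing from $x$ to $\bar x$ removes the part of the integral beyond $T$. Since $\gamma_1+\dots+\gamma_{\nu(w)}\le\sum_{k:x_k>w}\gamma_k$, we get

$$\Phi(\bar x)\prod_k(\bar x_k/x_k)^{\gamma_k}\le\Phi(x).\tag{9}$$

The next three claims hold from every irregular simplex, with constants independent of $M$ and $N$.

**Claim 8.** *The expected potential after a round is $O(\log N)$ times the potential before it.*

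*Proof.* By (8) with $Y=N$, the first pivot contributes a factor of at most $rq$. Consider a run with initial ranks $i=(i_1,\dots,i_q)$.

By (6), (7) and Jensen's inequality, there is no failure up to time $\frac12$ with probability at most $\prod_k(i_k/2)^{-\gamma_k}\le2^q\Phi(i)$. Since $\Phi\le1$, this event contributes $O(\Phi(i))$.

For earlier failures, we sum over the point that causes the failure and integrate over its arrival time $v\le\frac12$. The history before $v$ has the same law whether we condition on this point arriving at $v$ or after $v$. The latter event has probability at least $\frac12$.

Let $X_k$ be the minimum of $i_k$ and the ranks that have arrived in position $k$ by time $v$, and let $Y=\max_kX_k$. By (6) and (8), the contribution of failures before time $\frac12$ is at most

$$2rq\int_0^{1/2}\mathrm E\Big[Y\,\Phi(X)\prod_k(l_k+1)^{-\gamma_k}\Big]\,dv.\tag{10}$$

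Put $\bar\imath_k=\min(i_k,1/v)$, and define

$$Z_1=\frac Y{\min(N,1/v)},\qquad Z_2=\prod_k\max\Big(1,\frac{\bar\imath_k}{X_k}\Big)^{\gamma},\qquad Z_3=\prod_k\Big(\frac{\max(1,i_kv)}{l_k+1}\Big)^{\gamma_k}.$$

Then $\Phi(X)\le\Phi(\bar\imath)Z_2$ and $\prod_k(l_k+1)^{-\gamma_k}=Z_3\prod_k(\bar\imath_k/i_k)^{\gamma_k}$. By (9), the integrand in (10) is at most

$$\Phi(i)\,\min(N,1/v)\,\mathrm E(Z_1Z_2Z_3).$$

Every moment of $Z_1$ is bounded, because $Y\le N$ and $\Pr(X_k>x)\le(1-v)^x$ for integers $x\ge0$. Every moment of $Z_3$ is bounded by (7).

For $t\ge1$ we have $\Pr(\bar\imath_k/X_k>t)\le v\bar\imath_k/t\le1/t$. The $X_k$ are independent, so $Z_2$ has a bounded moment of each fixed order less than $1/\gamma$. As $1/\gamma>1$, Hölder's inequality gives $\mathrm E(Z_1Z_2Z_3)=O(1)$.

Finally, $\int_0^1\min(N,1/v)\,dv=1+\ln N$. ∎

**Claim 9.** *The probability that a point of rank less than $M$ enters during a round is $O(\delta)$, where $\delta=(M/N)^{1/4}$.*

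*Proof.* Note that $M\le\delta N$. The first entering point has rank less than $\delta N$ with probability at most $r\delta$. Suppose its rank is at least $\delta N$ and a run follows. Put $v=\delta/M$.

A point of rank less than $M$ arrives by time $v$ with probability at most $q\delta$. The new member is in a position at least 2. So by (6), (7) and Jensen's inequality, there is no failure up to time $v$ with probability at most $(\delta Nv)^{-1/2}=\delta$. ∎

Call a simplex *fresh* if it is irregular and all its ranks exceed $N/4$. Its potential is $M^{-\Gamma}$.

**Claim 10.** *With probability at least $c=(4r^2)^{-3r}$, one of the next $3r$ rounds ends in a fresh simplex.*

*Proof.* We prescribe pivots of two types.

- **Type I**, at an irregular simplex. A point of the free cluster with rank above $N/2$ enters, and the higher-ranked member of a doubled cluster leaves.
- **Type II**, at a regular simplex just reached by type I. A point with rank in $(N/4,N/2]$ enters from the cluster of the newest member, and the member in position 1 leaves.

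By Claims 6 and 7 both types are available, each with probability at least $1/(4r^2)$.

At most $q$ pivots of type I lead to a regular simplex. Let cluster $a$ be missing there. After a pivot of type II, clusters $a$ and $a+1$ are missing. Cluster $a$ forms an arc without members, so it is free. A pivot of type I then gives a regular simplex that misses $a+1$.

After $q$ such pairs of pivots every cluster has been missing at some time. So all members entered through prescribed pivots and have rank above $N/4$. One more pivot of type II gives a fresh simplex. We have used at most $3q+1$ pivots. ∎

**Putting It Together.** Fix $0<\varepsilon<1$. Let $\theta=1-\varepsilon$ and $M=N^\theta$, with $N$ large. Denote by $\Phi$ and $\Phi'$ the potentials before and after a round. By Hölder's inequality and Claims 8 and 9,

$$\mathrm E(\Phi'^{\,\theta})\le\Phi^\theta+(\mathrm E\,\Phi')^\theta\Pr(\Phi'>\Phi)^{\varepsilon}\le\Phi^\theta\Big(1+O\big(N^{-\varepsilon^2/4}\log N\big)\Big).$$

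Start from a fresh simplex and perform $R=\lceil\ln^2N\rceil$ rounds, keeping the potential at 1 if the process stops. Afterwards $\mathrm E(\Phi^\theta)\le2M^{-\theta\Gamma}$. This bounds the probability of stopping within $R$ rounds.

By Claim 10, the probability of neither stopping nor reaching a fresh simplex in these rounds is at most $(1-c)^{\lfloor R/(3r)\rfloor}\le M^{-\theta\Gamma}$. Hence the process stops before its next fresh simplex with probability at most $3M^{-\theta\Gamma}$. The expected number of rounds is therefore at least $N^{\theta^2\Gamma}/3$, and $\varepsilon$ was arbitrary.

**Theorem 4** *For every fixed $r\ge3$ there are arbitrarily large sets of $n$ points in $\mathbf R^r$, with generic heights and one point on $\ell$, on which the fast process, suitably started, takes at least*

$$n^{\,r-1-H_{r-1}-o(1)}$$

*expected pivots. For $r=3$ it takes $\Omega(\sqrt n)$.*

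**The Slow Process.** For $r\ge4$ the exponent in Theorem 4 is at least $7/6$, so the slow process is superlinear as well. Dimension three needs a separate example.

Represent a line $z=\mu x+\nu$ of an auxiliary plane by the point $(\mu,-1,10-\nu)$. With respect to the linear form with coefficients $(x,z-10)$, this point has slack $z-\mu x-\nu$. So a simplex containing $o$ is a pair of lines, and a third line can enter exactly if it passes above their intersection. If its slope lies between theirs, both are exits. Otherwise the only exit is the line with the nearer slope.

Take the line $g\colon z=2x-4$ and three very narrow pencils:

- $P_1$ has $N^2$ lines through $(1,-1)$, with slopes near $-1$;
- $P_2$ has $N$ lines through $(5,0)$, with slopes near $0$;
- $P_3$ has $N$ lines through $(5,1)$, with slopes near $1$.

Then $n=\Theta(N^2)$, and all points other than $o$ have positive height. Figure 2 is checked by substitution. In it, "smaller" and "larger" compare a line's slope with that of the member from the same pencil.

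| Members | Intersection near | Lines that can enter |
|---|---|---|
| $P_3,P_3$ | $(5,1)$ | $g$ |
| $P_3,g$ | $(0,-4)$ | all of $P_1$, all of $P_2$, smaller $P_3$ |
| $P_1,g$ | $(\frac43,-\frac43)$ | larger $P_1$ (two exits), all of $P_2$ |
| $P_1,P_1$ | $(1,-1)$ | all of $P_2$ |
| $P_1,P_2$ | $(0,0)$ | smaller $P_1$, smaller $P_2$ (two exits) |
| $P_2,P_2$ | $(5,0)$ | all of $P_3$, $g$ |
| $P_2,P_3$ | $(4,0)$ | smaller $P_2$, smaller $P_3$ (two exits), $g$ |

*Figure 2: One lap.*

After a generic perturbation of the heights, further lines of a doubled pencil may be able to enter. Such pivots stay in the same row and do not affect the argument.

We claim that the process passes through the rows in order, and returns to the first, with probability $1-O(N^{-1/2})$. Rows 1 and 4 always lead to the next row. Rows 2 and 6 do so with probability $1-O(1/N)$.

Rows 3, 5 and 7 are entered with a uniformly random line from the pencil marked "two exits". Every further pivot from that pencil leads to the next row with probability $\frac12$. Let the pencil have $N'$ lines, and use arrival times as before. By (6) and (7), the probability that no such move has occurred by time $v$ is at most

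$$\frac1{N'}\sum_{i\le N'}(iv)^{-1/2}\le\frac{2}{\sqrt{N'v}}.$$

In row 3, take for $v$ the first arrival time of $P_2$. Then $\mathrm E(v^{-1/2})=O(\sqrt N)$ and $N'=N^2$. In row 5, take $v=1$ and $N'=N$. In row 7, take the arrival time of $g$, so that $\mathrm E(v^{-1/2})=2$ and $N'=N$. Each time, $v$ is independent of the pencil in question, and the lap breaks off with probability $O(N^{-1/2})$.

So from row 1 the process makes $\Omega(\sqrt N)=\Omega(n^{1/4})$ laps in expectation. Every lap begins by waiting for the single line $g$, which takes $n$ expected iterations.

**Theorem 5** *There are arbitrarily large sets of $n$ points in $\mathbf R^3$, with generic heights and one point on $\ell$, on which the slow process, suitably started, takes $\Omega(n^{5/4})$ expected iterations.*

## APPENDIX: From weighted polytopes to point sets

We prove Claim 1. First perturb $F$ so that it takes distinct values at the vertices of $Q$.

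**Removing the Weights.** Replace $x_j$ by $t_j$ groups of nonnegative variables, whose sizes are the factors of its weight. Substitute the sum of the first group for $x_j$, and add $t_j-1$ equations that make the group sums equal. The resulting polytope $\hat Q$ projects onto $Q$.

For a polytope in standard form, the smallest face containing a point has the dimension of the space of linear dependencies among the columns in its support. For a point of $\hat Q$, this is the corresponding dimension for its image in $Q$, plus $h-1$ for every group with $h\ge1$ positive variables.

So a vertex of $\hat Q$ is a vertex $v$ of $Q$, together with a choice of one variable from each group of each positive $x_j$. Applying the same count to midpoints, two vertices over $v\ne v'$ are adjacent exactly if $v$ and $v'$ are adjacent and the choices agree in all groups used by both. Hence the number of edges from a given vertex over $v$ to vertices over $v'$ equals the weight of the edge from $v$ to $v'$.

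Pull $F$ back to $\hat Q$ and make it generic by a much smaller perturbation. Project the walk on $\hat Q$ to $Q$ and delete repetitions. The result is the weighted walk.

**Reaching the Form (1).** Let $\hat Q$ have $r$ independent equations. Their right-hand side is nonzero, so we can write

$$\hat Q=\{x\ge0:\ A'x=0,\ e(x)=1\},$$

where $A'$ has $r-1$ rows and $e$ is linear. On $\hat Q$ we may also write $F=f/g$ with linear forms $f$ and $g$.

Since $\hat Q$ is bounded, it generates the cone $\{x\ge0:A'x=0\}$, and $g$ is positive on all nonzero points of this cone. By Farkas' lemma, adding a combination of the rows of $A'$ to $g$ makes all its coefficients positive. Rescale the variables so that these coefficients equal 1.

The section of the cone by $g=1$, with objective $f$, has the form (1). The map $x\mapsto x/g(x)$ takes $\hat Q$ to this section and preserves vertices, edges and objective values. A final slight perturbation makes the heights generic. ∎
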